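# Batch Normalization in ReLU Networks: The Equivalent Convex Program from a Shortest List of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) makes the pre-activation of a neuron a nonlinear function of its weights. Ergen et al. (2022) showed by convex duality that training a sufficiently wide, regularized two-layer ReLU network with BN is nevertheless equivalent to a finite convex program. We prove this theorem by a single extremal choice. Networks and feasible points of the program are both lists of signed vectors in one subspace, and a shortest list with a given output and penalty budget belongs to both problems. The proof uses the triangle inequality and the linear dependence of $n+1$ vectors in $\mathbb R^n$. It holds for every loss function, shows that $n$ neurons suffice for $n$ samples, and extends to vector outputs and convolutional networks.

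## 1 Introduction

BN (Ioffe & Szegedy, 2015) is part of many successful neural architectures, but its division by a data-dependent norm complicates their analysis. For two-layer ReLU networks, Ergen et al. (2022, Theorem 2.2) found an exact description: regularized training is a cone-constrained group lasso on whitened data. We give a short proof of this equivalence, including the bound on the width, that relies on no earlier result.

### 1.1 Related Work

**Batch Normalization:** BN separates the length of a weight vector from its direction, as weight normalization does (Salimans & Kingma, 2016), but in the metric of the data (Kohler et al., 2019). Ergen et al. (2022, Lemma 5.1) express this through a whitening change of variables. Our description of the pre-activations as a unit sphere is the coordinate-free form of their observation.

**Convex Neural Networks:** Pilanci & Ergen (2020) obtained the convex program for networks without BN from semi-infinite duality. Sahiner et al. (2021) and Ergen & Pilanci (2021) treated vector outputs and convolutions. The proof for BN in Ergen et al. (2022) imports strong duality from the first of these papers, then dualizes again using Slater's condition and Sion's minimax theorem.

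Without BN, duality-free proofs are known, and they are the closest work to ours. Wang et al. (2022) reduce to a class of minimal networks, construct maps to and from the convex program, and use Carathéodory's theorem to bound the width by $n+1$. Mishkin et al. (2022, Theorem 2.1) compare global minimizers of the two problems, provided the width is at least the number of nonzero blocks in the convex minimizer. Mishkin & Pilanci (2023) describe the optimal set through the KKT conditions and prune a minimizer until its features are linearly independent. This gives width $n$; see also Kim et al. (2025).

The shortest route to the BN theorem that we can assemble from this literature thus has three stages: whiten the data, apply a duality-free equivalence theorem, and apply a sparsity theorem to a minimizer.

### 1.2 Our Contributions

- We replace these stages by one choice, that of a shortest list. The only quantity minimized is an integer, so we need no minimizers of either objective, no optimality conditions and no property of the loss. The two ways of shortening a list are old: one merges neurons, as in the duality-free proofs above, and the other is the elimination step from the textbook proof of Carathéodory's theorem. Our contribution is the formulation in which these two steps are the whole argument.
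- The same proof gives the vector output and convolutional programs. It yields the widths $n$ and $nC$ for one and $C$ outputs, where Ergen et al. (2022) have $n+1$ and $nC+1$.
- We make explicit two hypotheses that the original proof uses but the original statement omits, and show that both are needed.

### 1.3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $(\mathbf z)_+$ for the entrywise positive part. Given data $\mathbf X\in\mathbb R^{n\times d}$, put
$$
\mathbf e=\mathbf 1/\sqrt n,\qquad \mathbf H=\mathbf I-\mathbf e\mathbf e^T,\qquad r=\operatorname{rank}(\mathbf{HX}),\qquad \mathcal V=\operatorname{range}(\mathbf{HX})\oplus\mathbb R\mathbf e .
$$
The sum is orthogonal, and $\mathcal V$ is the span of $\mathbf 1$ and the columns of $\mathbf X$. Let the columns of $\mathbf U'\in\mathbb R^{n\times(r+1)}$ be any orthonormal basis of $\mathcal V$. Ergen et al. take the left singular vectors of $\mathbf{HX}$ together with $\mathbf e$.

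Full-batch BN is the map
$$
\mathrm{BN}_{\gamma,\alpha}(\mathbf{Xw})=\gamma\,\frac{\mathbf{HXw}}{\|\mathbf{HXw}\|}+\alpha\,\mathbf e. \tag{1}
$$
We require $\mathbf{HXw}\neq\mathbf 0$, and hence $r\ge1$, so that (1) is defined. Remark A.1 covers the alternative convention $\mathbf 0/0=\mathbf 0$.

A *network* of width $m$ has parameters $(\mathbf w_j,\gamma_j,\alpha_j,a_j)_{j=1}^m$ with $\gamma_j^2+\alpha_j^2=1$. For a loss $\mathcal L:\mathbb R^n\to\mathbb R$ and $\beta>0$, the training problem is
$$
p_m^*=\inf\ \mathcal L\Big(\sum_{j=1}^m a_j\big(\mathrm{BN}_{\gamma_j,\alpha_j}(\mathbf{Xw}_j)\big)_+\Big)+\beta\sum_{j=1}^m|a_j|. \tag{2}
$$
With $\mathcal L(\mathbf f)=\frac12\|\mathbf f-\mathbf y\|^2$, this is the problem in Theorem 2.2 of Ergen et al. Corollary 2.1 treats the weight-decay form. All proofs are in the Appendix.

### 1.4 Overview of Our Results

A *list* is a finite, possibly empty, sequence of pairs $(\sigma_j,\mathbf z_j)$ with $\sigma_j\in\{\pm1\}$ and $\mathbf z_j\in\mathcal V\setminus\{\mathbf 0\}$. Its *size* is its length, and its *output* and *penalty* are
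$$
\sum_j\sigma_j(\mathbf z_j)_+\qquad\text{and}\qquad\sum_j\|\mathbf z_j\|.
$$
The *type* of a pair $(\sigma,\mathbf z)$ consists of its sign $\sigma$ and its activation pattern $\operatorname{diag}(\mathbb 1[\mathbf z\ge0])$.

A network limits the total number of pairs, while the convex program offers one slot per type. A list that repeats a type, or has more than $n$ pairs, can be shortened without changing its output or raising its penalty. A shortest list therefore fits both problems.

## 2 Two-layer Networks

### 2.1 Exact Convex Formulation

Let $\mathbf D_1,\dots,\mathbf D_P$ be the distinct activation patterns of vectors in $\mathcal V$. Consider
$$
\begin{aligned}
c^*=\inf_{\mathbf s_i,\mathbf s_i'\in\mathbb R^{r+1}}\ &\mathcal L\Big(\sum_{i=1}^P\mathbf D_i\mathbf U'(\mathbf s_i-\mathbf s_i')\Big)+\beta\sum_{i=1}^P\big(\|\mathbf s_i\|+\|\mathbf s_i'\|\big)\\
\text{s.t. }\ &(2\mathbf D_i-\mathbf I)\mathbf U'\mathbf s_i\ge0,\quad(2\mathbf D_i-\mathbf I)\mathbf U'\mathbf s_i'\ge0\quad\text{for all } i.
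\end{aligned}\tag{3}
$$
This program is convex whenever $\mathcal L$ is. In (2) and (3), we call the argument of $\mathcal L$ the *output* and the coefficient of $\beta$ the *penalty*. The *size* is the number of nonzero $a_j$ in (2), and the number of nonzero blocks $\mathbf s_i,\mathbf s_i'$ in (3).

**Theorem 2.1.** *Given a network or a feasible point of (3), of size $k$, there exist both a network and a feasible point of size at most $\min\{k,n\}$ with the same output and no larger penalty. Consequently, for every loss:*

*(a) $p_m^*\ge c^*$ for all $m$, with equality for $m\ge n$.*

*(b) If (3) has a minimizer, the least size $m^*$ of a minimizer is at most $n$. For every $m\ge m^*$, the value $p_m^*$ equals $c^*$ and is attained.*

The optimal network in (b) is explicit. For each nonzero block of the minimizer, let $(\sigma,\mathbf z)$ be $(1,\mathbf U'\mathbf s_i)$ or $(-1,\mathbf U'\mathbf s_i')$, and take the neuron
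$$
\mathbf w=(\mathbf{HX})^\dagger\mathbf z,\qquad\gamma=\frac{\|\mathbf{Hz}\|}{\|\mathbf z\|},\qquad\alpha=\frac{\mathbf e^T\mathbf z}{\|\mathbf z\|},\qquad a=\sigma\|\mathbf z\|. \tag{4}
$$
If $\mathbf{Hz}=\mathbf 0$, then $\gamma=0$ and we use any admissible $\mathbf w$ instead.

**Remark 2.1.** If $\mathcal L$ is continuous and bounded below, as the squared, hinge and logistic losses are, then (3) has a minimizer: its objective is continuous and coercive on a nonempty closed set.

**Remark 2.2.** The program has polynomial size for fixed $r$. For small $\varepsilon>0$, the vector $\mathbf z+\varepsilon\mathbf 1\in\mathcal V$ has the pattern of $\mathbf z$ and no zero entry. Hence $P$ counts the open regions cut out by $n$ hyperplanes through the origin of $\mathbb R^{r+1}$. This number is at most $2\sum_{k=0}^{r}\binom{n-1}{k}$ (Cover, 1965; Winder, 1966).

**Corollary 2.1.** *The infimum (2) is unchanged if $\gamma_j,\alpha_j$ are unconstrained and the penalty is replaced by the weight decay $\frac12\sum_j(\|\mathbf w_j\|^2+\gamma_j^2+\alpha_j^2+a_j^2)$. In particular, the weight-decay problem has infimum $c^*$ for $m\ge n$.*

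Our hypotheses differ in two places from the printed statement of Ergen et al. Their width condition appears only in their proof. They also define the $\mathbf D_i$ as the patterns of the vectors $\mathbf{Xw}$, although their proof uses the patterns of the vectors $\mathbf U'\mathbf s$, as we do. One example shows that both points matter.

**Proposition 2.1.** *Let $n\ge3$, $\mathbf X=(1,\dots,n)^T$, $y_k=(-1)^k$ and $\mathcal L(\mathbf f)=\frac12\|\mathbf f-\mathbf y\|^2$. For small $\beta$ we have $p_n^*=c^*<\frac12$. However, $p_m^*\ge\frac12$ for $m<n-2$, and (3) has value at least $\frac12$ if only the patterns of the vectors $\mathbf{Xw}$ are used.*

### 2.2 Vector Output Networks

With $C$ outputs, the last layer has weights $\mathbf a_j\in\mathbb R^C$. The output is $\sum_j(\mathrm{BN}_{\gamma_j,\alpha_j}(\mathbf{Xw}_j))_+\mathbf a_j^T$ and the penalty is $\sum_j\|\mathbf a_j\|$. Following Ergen et al. (2022, Theorem 2.3), define the compact sets and their gauges
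$$
\mathcal A_i=\{\mathbf{hg}^T:(2\mathbf D_i-\mathbf I)\mathbf U'\mathbf h\ge0,\ \|\mathbf{hg}^T\|_*\le1\},\qquad\|\mathbf S\|_{(i)}=\min\{t\ge0:\mathbf S\in t\operatorname{conv}\mathcal A_i\},
$$
where $\|\cdot\|_*$ is the nuclear norm and $\min\emptyset=\infty$.

**Theorem 2.2.** *For every $\mathcal L:\mathbb R^{n\times C}\to\mathbb R$ and $m\ge nC$, the vector output training problem has the value*
$$
\inf_{\mathbf S_i\in\mathbb R^{(r+1)\times C}}\ \mathcal L\Big(\sum_{i=1}^P\mathbf D_i\mathbf U'\mathbf S_i\Big)+\beta\sum_{i=1}^P\|\mathbf S_i\|_{(i)}.
$$
*If either infimum is attained, so is the other.*

## 3 Convolutional Neural Networks

Stack the patch matrices $\mathbf X_1,\dots,\mathbf X_K\in\mathbb R^{n\times h}$ into $\mathbf M\in\mathbb R^{nK\times h}$. The model of Ergen et al. (2022, Theorem 3.1) normalizes over all samples and patches, which is (1) with $\mathbf M$ in place of $\mathbf X$. After the ReLU it sums over patches, that is, it applies $\boldsymbol\Pi=[\mathbf I_n\ \cdots\ \mathbf I_n]$.

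**Theorem 3.1.** *Form (2) and (3) from $\mathbf M$, and multiply both outputs by $\boldsymbol\Pi$. Then Theorem 2.1 and Corollary 2.1 hold as stated, with $n$ still the number of samples.*

## 4 Concluding Remarks

The convex formulation of two-layer BN networks rests on three facts. The pre-activations form the unit sphere of a subspace, the ReLU is additive on vectors with a common pattern, and the ReLU is positively homogeneous. Convexity of the loss matters for solving the program but plays no part in the equivalence. We have not revisited the closed-form solutions or the analysis of gradient descent in Ergen et al. (2022).

## References

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures: Convex optimization of two- and three-layer networks in polynomial time. *ICLR*, 2021.

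T. Ergen, A. Sahiner, B. Ozturkler, J. Pauly, M. Mardani, and M. Pilanci. Demystifying batch normalization in ReLU networks: Equivalent convex optimization models and implicit regularization. *ICLR*, 2022. arXiv:2103.01499.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

S. Kim, A. Mishkin, and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025. arXiv:2411.07729.

J. Kohler, H. Daneshmand, A. Lucchi, M. Zhou, K. Neymeyr, and T. Hofmann. Exponential convergence rates for batch normalization: The power of length-direction decoupling in non-convex optimization. *AISTATS*, 2019. arXiv:1805.10694.

A. Mishkin and M. Pilanci. Optimal sets and solution paths of ReLU networks. *ICML*, 2023. arXiv:2306.00119.

A. Mishkin, A. Sahiner, and M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022. arXiv:2202.01331.

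B. Neyshabur, R. Tomioka, and N. Srebro. In search of the real inductive bias: On the role of implicit regularization in deep learning. arXiv:1412.6614, 2014.

M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020. arXiv:2002.10553.

A. Sahiner, T. Ergen, J. Pauly, and M. Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. *ICLR*, 2021. arXiv:2012.13329.

T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NIPS*, 2016.

Y. Wang, J. Lacotte, and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions. *ICLR*, 2022. arXiv:2006.05900.

R. O. Winder. Partitions of $N$-space by hyperplanes. *SIAM Journal on Applied Mathematics*, 1966.

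# Appendix

## A Two-Layer Networks

### A.1 Proof of Theorem 2.1

We identify objects that have the same output, penalty and size.

**Networks and lists are the same.** The quotient in (1) ranges over the unit vectors of $\mathcal V$ orthogonal to $\mathbf e$. So the pre-activations $\mathbf b=\mathrm{BN}_{\gamma,\alpha}(\mathbf{Xw})$ with $\gamma^2+\alpha^2=1$ are exactly the unit vectors of $\mathcal V$. A neuron $a(\mathbf b)_+$ with $a\ne0$ is the pair $(\operatorname{sign}a,|a|\mathbf b)$, and every pair arises in this way, from the weights (4).

**Feasible points are lists, and lists with distinct types are feasible points.** The map $\mathbf s\mapsto\mathbf z=\mathbf U'\mathbf s$ is an isometry onto $\mathcal V$, and the constraint $(2\mathbf D_i-\mathbf I)\mathbf z\ge0$ says exactly that $\mathbf D_i\mathbf z=(\mathbf z)_+$. So the nonzero blocks of a feasible point form a list of pairs $(1,\mathbf U'\mathbf s_i)$ and $(-1,\mathbf U'\mathbf s_i')$. Conversely, a pair of type $(1,\mathbf D_i)$ can be stored in $\mathbf s_i$, and a pair of type $(-1,\mathbf D_i)$ in $\mathbf s_i'$.

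**A shortest list.** The given object is therefore a list of size $k$. Among all lists with the same output and no larger penalty, choose a shortest one.

1. *Its types are distinct.* If $(\sigma,\mathbf z)$ and $(\sigma,\mathbf z')$ had the same type, we could replace them by the single pair $(\sigma,\mathbf z+\mathbf z')$, because
$$(\mathbf z+\mathbf z')_+=(\mathbf z)_++(\mathbf z')_+,\qquad 0<\|\mathbf z+\mathbf z'\|\le\|\mathbf z\|+\|\mathbf z'\|.$$

2. *Its size is at most $n$.* Otherwise $\sum_j t_j\sigma_j(\mathbf z_j)_+=\mathbf 0$ for some $\mathbf t\ne\mathbf 0$. Choose the sign of $\mathbf t$ so that $\sum_jt_j\|\mathbf z_j\|\ge0$. Some $t_j$ is then positive, so we may scale $\mathbf t$ to have $\max_jt_j=1$. Replacing each $\mathbf z_j$ by $(1-t_j)\mathbf z_j$ preserves the output and does not raise the penalty. At least one vector becomes zero, and deleting the zero vectors gives a shorter list.

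The chosen list is thus both a network and a feasible point, of size at most $\min\{k,n\}$.

For any loss, this replacement does not raise the objective. Since a network can be padded with neurons having $a_j=0$, (a) follows. For (b), apply the replacement to a minimizer of (3) to get $m^*\le n$. A minimizer of size $m^*$ is itself a network with objective $c^*$. ∎

**Remark A.1.** If $\mathbf{HXw}=\mathbf 0$ is allowed and $\mathbf 0/0=\mathbf 0$, the additional pre-activations are $\alpha\mathbf e$ with $|\alpha|\le1$. A network then still gives a list with the same output and no larger penalty or size, and every list is still a network. The proof needs nothing more, so under this convention it also covers $r=0$.

### A.2 Proof of Corollary 2.1

We use the standard balancing of layers (Neyshabur et al., 2014). The pre-activations $\mathbf b$ now fill $\mathcal V$, with $\|\mathbf b\|^2=\gamma^2+\alpha^2$. A neuron with $a\mathbf b\neq\mathbf 0$ gives the pair $(\operatorname{sign}a,|a|\mathbf b)$, whose penalty is at most $\frac12(\|\mathbf b\|^2+a^2)$.

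Conversely, $\mathbf b=\mathbf z/\sqrt{\|\mathbf z\|}$ and $a=\sigma\sqrt{\|\mathbf z\|}$ realize a pair $(\sigma,\mathbf z)$ with equality. Unused neurons take $\gamma=\alpha=a=0$. The terms $\|\mathbf w_j\|^2$ can be made arbitrarily small, because (1) is invariant under positive scaling of $\mathbf w$. ∎

### A.3 Proof of Proposition 2.1

The vectors $(\mathbf X-(k-1)\mathbf 1)_+$, for $1\le k\le n$, form a triangular basis of $\mathbb R^n$. So some list has output $\mathbf y$. If its penalty is $B$, Theorem 2.1 gives $p_n^*=c^*\le\beta B$, which is less than $\frac12$ for small $\beta$.

Let $\varphi$ be continuous and piecewise affine, and suppose that $(\varphi(1),\dots,\varphi(n))$ has loss less than $\frac12$. Then $\varphi(k)$ has the sign of $y_k$, so $\varphi$ has a zero in each of the $n-1$ intervals $(k,k+1)$. No affine piece contains two of these zeros, since $\varphi$ would then vanish at an integer between them. Hence $\varphi$ has at least $n-1$ pieces.

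A network of width $m$ has at most $m+1$ pieces, so $p_m^*\ge\frac12$ for $m<n-2$. The only patterns of the vectors $\mathbf Xw$ are $\mathbf I$ and $\mathbf 0$. With these patterns alone, every output of (3) lies in $\mathcal V$ and has a single piece, so its loss is at least $\frac12$. ∎

### A.4 Proof of Theorem 2.2

In the definition of a list, replace the signs by unit vectors $\mathbf g_j\in\mathbb R^C$ and the output by $\sum_j(\mathbf z_j)_+\mathbf g_j^T$. Networks and lists are the same, as in A.1.

We have $\|\mathbf{hg}^T\|_*=\|\mathbf h\|\|\mathbf g\|$ and $\mathbf 0\in\mathcal A_i$. Hence $\|\mathbf S\|_{(i)}\le t$ holds exactly when $\mathbf S$ is a finite sum $\sum_l\mathbf h_l\mathbf g_l^T$ with
$$
\|\mathbf g_l\|=1,\qquad(2\mathbf D_i-\mathbf I)\mathbf U'\mathbf h_l\ge0,\qquad\sum_l\|\mathbf h_l\|\le t.
$$
Expanding each $\mathbf S_i$ in this way turns a point of finite penalty into a list of pairs $(\mathbf g_l,\mathbf U'\mathbf h_l)$. Conversely, a list gives the point $\mathbf S_i=\sum_j\mathbf U'^T\mathbf z_j\mathbf g_j^T$, where the sum runs over the $\mathbf z_j$ with pattern $\mathbf D_i$. Step 2 of A.1, applied to the matrices $(\mathbf z_j)_+\mathbf g_j^T\in\mathbb R^{n\times C}$, shortens any list to size at most $nC$. None of these three operations changes the output or raises the penalty. ∎

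## B Convolutional Neural Networks

### B.1 Proof of Theorem 3.1

Form $\mathcal V\subseteq\mathbb R^{nK}$ from $\mathbf M$, and define the output of a list as $\sum_j\sigma_j\boldsymbol\Pi(\mathbf z_j)_+$. Since $\boldsymbol\Pi$ is linear, the two identifications and Step 1 of A.1 are unaffected. Step 2 applies to the vectors $\sigma_j\boldsymbol\Pi(\mathbf z_j)_+$, which lie in $\mathbb R^n$. The argument of A.2 is unchanged. ∎
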